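# Minimax Correction for Differential, Exposure-Dependent Measurement Error with an External Validation Study

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression calibration with an external validation study relies on surrogacy: given the true exposure $X$ and the covariates, the surrogate $Z$ says nothing further about the outcome $Y$. Surrogacy fails when a biomarker mediates the exposure effect, or when a common cause of the error and the outcome is unmeasured. We replace it with the weaker condition $E[Y|X,Z]=m(X)+h(Z-X)$, where both functions are unknown. The exposure is bounded, and the error distribution may vary with it, subject to smoothness and tail conditions.

We show that $h$ can be eliminated exactly. For errors of Laplace or gamma type, of order $\alpha$, the dose-response curve is always identified up to finitely many parameters. It is point identified for an open and dense set of error laws. For these laws, a convex moment-matching estimator attains mean integrated squared error $n^{-2s/(2s+2\alpha+1)}$ for curves of smoothness $s$. With studies of comparable size, no estimator has a better rate even if surrogacy holds and the error law is known. For errors independent of the exposure we give an explicit identification criterion, together with a converse for log-concave errors. Normal errors always satisfy the criterion, and we obtain their logarithmic rate.

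## 1 Introduction

In a main study/external validation study design, one sample records the outcome $Y$ with a surrogate exposure $Z$, and another records the true exposure $X$ with $Z$. No participant has both $X$ and $Y$ measured. Regression calibration [1] links the two samples through surrogacy, also called nondifferential error.

Tang, Spiegelman, Wu and Wang [2] determined which covariates this method needs. Two of their conclusions concern failures of surrogacy. First, common causes of the measurement error and the outcome must be collected in both studies. Second, a nutritional biomarker may affect the outcome, or may track an unmeasured substance that does. They left open whether calibration then recovers a causal effect. Behind both points is one question: can this design deliver the exposure effect without surrogacy, and at what cost in precision?

Earlier answers require additional variables or stronger models. Midthune's method [3,4] handles a mediator in linear models, using a second measurement that is nondifferential. Liu and Ghassami [5] allow a direct effect when treatment and outcome are in different samples, using an instrument for the shared variable. Without exclusion or functional form restrictions, data combination generally gives only bounds [6].

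Reiersøl [7] and Ben-Moshe [8] identify the linear effect of a non-normal exposure when the errors in $Z$ and $Y$ are jointly normal and possibly correlated. For nonparametric curves, Schennach and Hu [9] establish identification and Fan and Truong [10] establish minimax rates, in both cases for independent, nondifferential error. Recent work on external validation relaxes transportability but retains surrogacy [11]. We know of no convergence rate for a nonparametric curve in this design when the error is related to both the exposure and the outcome.

Our main result is that, for a nonparametric class of such errors, giving up surrogacy does not change the minimax rate. No additional variable is used. The instruments are functions of $Z$ itself that have mean zero given the measurement error.

Several ideas are borrowed. Removing a nuisance function with such moments follows the principle of functional differencing [12]. Under independence our instruments are mean-periodic functions [13], and in general they solve a delay equation [14]. Conditions that exclude common zeros appear in multichannel deconvolution [15] and in extensions of Kotlarski's lemma [16]. Paneah [17] studied a related problem of recovering additive functions from integrals along curves. Our estimation criterion is of the kernel moment type [18].

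Section 2 defines the estimand and the measurement error structures. Section 3 states the results on identification and efficiency. Section 4 gives analytical examples, and section 5 discusses their scope. Proofs are in the supplemental material (SM).

## 2 Causal Estimands and Measurement Error Structures

### 2.1 Causal Estimand

Let $V$ denote the measured covariates. The main study observes $(Z,V,Y)$ on $n_{MS}$ participants, and the validation study observes $(X,Z,V)$ on $n_{VS}$ participants. They are independent random samples from one population. Put $n=\min(n_{MS},n_{VS})$. We work within a level of $V$ and omit it from the notation.

The exposure is bounded, and units are chosen so that $0\le X\le1$. The measurement error is $U=Z-X$. If the surrogate is on a different scale, $X$ may first be replaced by a fixed one-to-one function of itself.

The estimand is the dose-response curve $\mu(x)=E[Y^x]$. The conditional average treatment effect is $\mu(x)-\mu(x')$.

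### 2.2 The Outcome Model

We assume throughout:

- **C.1.1** Exchangeability: $Y^x\perp X$.
- **C.1.2** Consistency: $Y=Y^x$ when $X=x$.
- **C.1.3** No interaction between exposure and error: for unknown functions $m$ and $h$,

$$E[Y|X,Z]=m(X)+h(U).\tag{1}$$

Then $\mu(x)=m(x)+E[h(U)|X=x]$. Surrogacy implies (1) with $h=0$.

We call $(m,h)$ *identified* if the laws of $(X,Z)$ and $(Z,Y)$ always determine it, up to moving a constant from one function to the other. In that case $\mu$ is identified too.

Ordinary regression calibration is not valid under (1). If $U\perp X$, $m(x)=\beta x$ and $h(u)=cu$, it converges to

$$\frac{Cov(Y,Z)}{Cov(X,Z)}=\beta+c\,\frac{Var(U)}{Var(X)}.$$

### 2.3 Directed Acyclic Graphs Covered

Table 1 lists three structures from [2] in which surrogacy fails, with models under which (1) holds. Each also contains the arrow $X\to Y$.

**Table 1. Structures satisfying C.1.3**

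| Structure | Surrogate | Mean of $Y$ given the other variables | $h(U)$ |
|---|---|---|---|
| Unmeasured common cause, $X\to Z\leftarrow V_2\to Y$ | $Z=X+u(V_2,\epsilon)$, with $(V_2,\epsilon)\perp X$ | $m(X)+g(V_2)$ | $E[g(V_2)\mid U]$ |
| Biomarker as mediator, $X\to Z\to Y$ | Any law given $X$ | $m_0(X)+cZ$ | $cU$ |
| Proxy of a mediator, $X\to Z'\to Y$ and $Z'\to Z$ | $Z'=X+\epsilon'$ and $Z=Z'+\epsilon$, with $(\epsilon',\epsilon)\perp X$ | $m_0(X)+cZ'$ | $cE[\epsilon'\mid U]$ |

In the last two rows $m(x)=m_0(x)+cx$, and $\mu$ gives the total effect. Model (1) also covers a biomarker whose non-dietary component $U$ responds to intake and has its own nonlinear, additive effect on the outcome. The analyst need not know which structure applies.

## 3 Validity and Efficiency of Correction without Surrogacy

### 3.1 Identification under Exposure-Dependent Error

Let $q$ be the density of $U$, and $k(\cdot,u)$ the density of $X$ given $U=u$. The joint density of $(X,Z)$ is $\pi(x,z)=k(x,z-x)q(z-x)$. Write $f$ and $f_Z$ for its marginals. The following conditions concern only the law of the validation data.

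- **C.2.1** The function $k$ is bounded away from zero on $[0,1]\times\mathbb R$. It is bounded and has bounded derivatives of all orders.
- **C.2.2** On each of $(-\infty,0)$ and $(0,\infty)$, $q$ is either positive or identically zero, and is infinitely differentiable. For some $\gamma>0$, $|q^{(j)}(u)|\le C_je^{-\gamma|u|}$ for all $j\ge0$.
- **C.2.3** For some $u_0\ge0$ and $0<\kappa<\gamma/4$, we have $|\partial_xk|+|\partial_uk|\le\kappa k$ whenever $|u|\ge u_0$.
- **C.2.4** For an integer $\alpha\ge1$, the derivatives of $q$ of order below $\alpha-1$ are continuous at $0$, and $q^{(\alpha-1)}$ jumps at $0$.

Laplace errors have $\alpha=2$, and gamma errors with integer shape have $\alpha$ equal to the shape. Condition C.2.3 limits the dependence only in the tails. The mean, variance and skewness of the error may all vary with the exposure.

Fix $b$ with $2\kappa<b<\gamma/2$.

**Theorem 1.** *Assume C.2.1 through C.2.3, and consider pairs with $m\in L^2[0,1]$ and $E[|h(U)|e^{b|U|}]<\infty$. The law of $(X,Z)$ determines a kernel $a$ on $[0,1]^2$, with $a-\pi$ infinitely differentiable, such that the operator*

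$$(Ad)(z)=\int_0^1a(x,z)d(x)\,dx,\qquad 0\le z\le1,$$

*has the following properties.*

*(a) A change $d$ in $m$ can be offset by a change in $h$, leaving $E[Y|Z]$ unchanged, if and only if $Ad=0$. The offsetting change is unique. The pair $(m,h)$ is identified if and only if $\ker A$ consists of the constants.*

*(b) Under C.2.4, $\ker A$ is finite-dimensional.*

*(c) Under C.2.4, fix $q$, $\kappa$ and $u_0$. Among the conditional densities $k$ satisfying C.2.1 and C.2.3, those for which $(m,h)$ is identified form an open and dense set. The topology is uniform convergence of derivatives up to order $\alpha+2$.*

Under surrogacy, one recovers $m$ by inverting the kernel $\pi$. Theorem 1 says that without surrogacy one inverts $a$, which has the same singularity on the diagonal. This is why the rate in the next theorem is unchanged.

### 3.2 Estimation and Minimax Efficiency

Write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $H^s$ for the Sobolev space on $[0,1]$. Fix $s\ge1$ and $L\ge1$. Let $\Theta$ be the set of pairs with

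$$\|m\|_{H^s}\le L,\qquad |h(0)|\le L,\qquad |h(u)-h(u')|\le L|u-u'|.$$

Let $\mathcal P$ be the set of outcome laws satisfying (1) with $(m,h)\in\Theta$ and $Var(Y|X,Z)\le L^2$. The smoothness required of $h$ does not grow with $s$ or $\alpha$.

Put $\|g\|_b^2=\int g(z)^2e^{-2b|z|}dz$. For $K\ge1$, let $\mathcal G_K$ consist of the functions $g$ that are absolutely continuous on each interval $(j,j+1)$, $j\in\mathbb Z$, and satisfy

$$\|g\|_b^2+K^{-2}\|g'\|_b^2\le1.$$

Jumps at the integers are allowed, and $g'$ is the piecewise derivative.

Split the validation sample in half. Let $P_{MS}$ and $P_{VS}$ denote averages over the main study and over the first half. Define $(\hat m,\hat h)$ as a minimizer over $\Theta$ of

$$Q(m,h)=\sup_{g\in\mathcal G_K}\big|P_{MS}[Yg(Z)]-P_{VS}[\{m(X)+h(U)\}g(Z)]\big|.\tag{2}$$

The set $\mathcal G_K$ is the unit ball of a reproducing kernel Hilbert space. Hence $Q^2$ is a convex quadratic function of finitely many fitted values. Neither $k$ nor $q$ has to be estimated.

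In the second half, regress $\hat h(U)$ on $X$ by least squares, using piecewise polynomials of degree $\lceil s\rceil$ on $\lceil K\rceil$ equal cells. Truncate the fit at $\pm\log n$ and add it to $\hat m$. Call the result $\hat\mu$.

The lower bound uses one more condition, which Laplace and integer-shape gamma densities satisfy.

- **C.2.5** For $0\le j\le\alpha$, $\int q^{(j)}(u)^2/P(|U-u|\le1/4)\,du<\infty$, with $0/0=0$.

**Theorem 2.** *Fix a law of $(X,Z)$ that satisfies C.2.1 through C.2.4 and for which $\ker A$ consists of the constants. Put $r=2s/(2s+2\alpha+1)$. The following hold for all large sample sizes, with positive constants that do not depend on them.*

*(a) With $K=n^{1/(2s+2\alpha+1)}$,*

$$\sup_{\mathcal P}E\Big[\inf_{c\in\mathbb R}\|\hat m-m-c\|^2+\|\hat\mu-\mu\|^2\Big]\le Cn^{-r}.$$

*(b) Let $\mathcal P_0\subset\mathcal P$ be the submodel with $Y\perp Z|X$ and $h=0$. Under C.2.5, every estimator $\tilde\mu$, including one that knows the law of $(X,Z)$, satisfies*

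$$\sup_{\mathcal P_0}E\|\tilde\mu-\mu\|^2\ge c\,n_{MS}^{-r}.$$

*(c) Suppose that $m$ lies in a known finite-dimensional subspace of $H^s$, and (2) is minimized with this restriction and $K=1$. Then $E\inf_c\|\hat m-m-c\|^2\le C/n$.*

Thus, when $n_{VS}/n_{MS}$ stays bounded away from zero, the minimax rate is the same with and without surrogacy.

### 3.3 Errors Independent of the Exposure

When $U\perp X$, the curves $\mu$ and $m$ differ by a constant, and identification has an explicit criterion. It does not require C.2.1 through C.2.4.

For complex $\zeta$, put $M_X(\zeta)=Ee^{\zeta X}$ and $M_U(\zeta)=Ee^{\zeta U}$. Let $I$ be the interior of the set of real $t$ with $M_U(t)<\infty$, and assume $0\in I$. Call a zero $\zeta$ of $M_X$ *visible* if $\operatorname{Re}\zeta\in I$ and $M_U(\zeta)\ne0$.

**Theorem 3.** *Let $U\perp X$. Consider pairs with $m$ bounded and $E[|h(U)|e^{tU}]<\infty$ for all $t\in I$.*

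*(a) For any law of $X$ on $[0,1]$, if every zero of $M_X$ is visible, then $(m,h)$ is identified.*

*(b) Suppose that $f$ is bounded away from zero on $[0,1]$ and $q$ is log-concave. If some zero is not visible, then a model with a nonconstant dose-response curve has the same observed laws as a model with a constant one.*

**Corollary.** *With independent normal error, $(m,h)$ is identified for every bounded exposure. With independent Laplace or integer-shape gamma error of rate $\lambda$, Theorem 2 applies whenever $f$ is positive and smooth on $[0,1]$ and $\sup|f'/f|<\lambda/4$.*

**Theorem 4.** *Let $U\sim N(0,\sigma^2)$ be independent of $X$, let $f$ be positive and smooth on $[0,1]$, and take $b>2\sup|f'/f|$. The estimator (2) with $K=1$ satisfies*

$$\sup_{\mathcal P}E\inf_c\|\hat m-m-c\|^2\le C(\log n)^{-s}.$$

*If $X$ is uniform, every estimator has maximal risk at least $c(\log n_{MS})^{-s}$ over $\mathcal P$.*

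This is the order obtained by Fan and Truong [10] for normal errors. Our lower bound here uses a nonconstant $h$, so it does not rule out a gain from surrogacy when the exposure is bounded.

## 4 Analytical Examples

### 4.1 Uniform Exposure

Let $X$ be uniform and independent of $U$. The fractional part of $Z$ is then independent of $U$. For each integer $j\ne0$ with $Ee^{2\pi ijU}\ne0$, it follows that

$$\int_0^1m(x)e^{2\pi ijx}dx=\frac{E[Ye^{2\pi ijZ}]}{E[e^{2\pi ijU}]}.$$

The main study estimates the numerator and the validation study estimates the denominator. The function $h$ has disappeared. Our general proofs replace these periodic functions by solutions of a delay equation.

### 4.2 A Tail Condition Is Needed

Let $f(x)\propto e^{\theta x}$, and let $U$ be an independent Laplace error of rate $\lambda$. The zeros of $M_X$ are $-\theta+2\pi ij$ for $j\ne0$. By Theorem 3, the curve is identified exactly when $|\theta|<\lambda$.

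When $|\theta|\ge\lambda$, the construction in SM 3.1 shows that every trigonometric polynomial of period one can be offset by a suitable $h$. So C.2.3 cannot simply be omitted from Theorem 1(b).

### 4.3 Normal Exposure

Suppose instead that $X$ and $U$ are independent centered normal variables. Then $X-\{Var(X)/Var(U)\}U$ has mean zero given $Z$. By SM 1.1, not even a linear effect is identified. Conclusions drawn from jointly normal models therefore need not carry over to bounded exposures.

## 5 Discussion

### 5.1 Summary of Main Results

Under (1) and the conditions above, an external validation study can correct for differential error. For Laplace-type and gamma-type errors it generically does so with no loss in rate, even when the error depends on the exposure.

For the biomarker structures in [2], the usual estimator is biased, but the total effect can still be recovered. Under the first row of Table 1 and the criterion of Theorem 3, common causes of error and outcome need not be collected. Since $h$ is identified, the mean form of surrogacy also becomes a checkable property of the observed laws within model (1).

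### 5.2 Effect Modification by Covariates

Theorems 1 and 3 apply separately at each value of $V$. All of $m$, $h$, $k$ and $q$ may therefore depend on $V$ arbitrarily. The rate results apply within each of finitely many strata. Common causes of the true exposure and the outcome must still be measured.

### 5.3 Limitations and Other Structures

Condition C.1.3 is a substantive assumption on the additive scale. It excludes a general nonlinear effect of the biomarker and does not cover logistic or Cox models.

The constants in Theorem 2 depend on the law of $(X,Z)$ and may be large for weak surrogates or near laws where identification fails. Equal rates do not imply equal variances. The estimator uses $s$, $L$, $\alpha$ and $b$. We have not determined the sharp rate when $n_{VS}/n_{MS}\to0$, and we have not studied finite-sample performance.

# Supplemental Material

## SM 1 Identification

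### SM 1.1 Set-up

Constants $c$ and $C$ may change from line to line. "Smooth" means infinitely differentiable.

Call $(d,e)$ a *null pair* if $E[d(X)+e(U)|Z]=0$. Two models with the same observed laws differ by a null pair.

Conversely, given a null pair, consider the model $Y=d(X)+e(U)$. Form a second model by drawing $Y$ from the same conditional law given $Z$, independently of $X$ given $Z$. The observed laws agree, and the second model has $m=h=0$. Thus identification holds if and only if every null pair has the form $(c,-c)$.

The reflection $(x,u,z)\mapsto(1-x,-u,1-z)$ preserves C.2.1 through C.2.3. We give half-line arguments on the right only.

### SM 1.2 A Delay Equation

Let $C^N_c$ be the space of $C^N$ functions $v$ on $[0,\infty)$ for which $e^{cu}v^{(j)}(u)$ is bounded for all $j\le N$.

**Lemma 1.** *Let $c>2\kappa$. Let $\beta_0(u)$ and $\beta(y,u)$, for $0\le y\le1$ and $u\ge0$, be bounded with bounded derivatives of all orders. Suppose that $|\beta_0(u)|\le e^\kappa$ and $|\beta(y,u)|\le\kappa e^{\kappa y}$ for $u\ge u_0+1$. For functions on $[0,\infty)$, define*

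$$B_+v(u)=\beta_0(u)v(u+1)+\int_0^1\beta(y,u)v(u+y)\,dy,$$

$$B_-v(u)=1_{\{u>1\}}\Big\{\beta_0(u)v(u-1)+\int_0^1\beta(y,u)v(u-y)\,dy\Big\}.$$

*Then $\mathrm{Id}-B_+$ is boundedly invertible on $L^1(e^{cu}du)$ and on every $C^N_c$. Also, $\mathrm{Id}-B_-$ is boundedly invertible on $L^2(e^{-2cu}du)$.*

*Proof.* Since $c>2\kappa$,

$$\vartheta:=e^{\kappa-c}+\kappa\int_0^1e^{(\kappa-c)y}dy=e^{\kappa-c}+\frac{\kappa}{c-\kappa}(1-e^{\kappa-c})<1.\tag{A1}$$

Use the weight $w(u)=\exp\{cu+c_1\min(u,u_0+2)\}$, which is equivalent to $e^{cu}$. The ratios $w(u)/w(u+y)$ and $w(u-y)/w(u)$ are at most $e^{-cy}$. For $u\le u_0+1$ they are also at most $e^{-c_1y}$.

Hence $w|B_+v|$ is bounded by an integral of shifts of $w|v|$, and $|B_-v|/w$ by an integral of shifts of $|v|/w$. In each case the integrating measure can be taken independent of $u$, with mass at most $\vartheta+C(e^{-c_1}+1/c_1)$. This is below one for large $c_1$. By Minkowski's inequality, both operators are contractions in the corresponding weighted $L^p$ spaces, $1\le p\le\infty$.

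Finally, $(B_+v)^{(j)}$ equals $B_+(v^{(j)})$ plus bounded operators applied to lower derivatives. So $B_+$ is a contraction for the norm $\sum_{j\le N}\varepsilon^j\sup|wv^{(j)}|$ when $\varepsilon$ is small. ∎

### SM 1.3 Proof of Theorem 1(a)

Define

$$(W\nu)(z)=\int_{z-1}^zk(z-u,u)\nu(u)\,du.$$

Then

$$f_Z(z)E[d(X)+e(U)|Z=z]=\int_0^1\pi(x,z)d(x)\,dx+W(eq)(z).\tag{A2}$$

For integrable $\nu$, the function $W\nu$ is locally absolutely continuous and tends to zero at infinity. Differentiation gives, for $u>0$,

$$(W\nu)'(u+1)=-k(1,u)\,(\mathrm{Id}-B_+)\nu(u),\tag{A3}$$

where

$$\beta_0(u)=\frac{k(0,u+1)}{k(1,u)},\qquad \beta(y,u)=\frac{\partial_xk(1-y,u+y)}{k(1,u)}.$$

By C.2.3, $k(1-y,u+y)\le e^{\kappa y}k(1,u)$ for $u\ge u_0$. So Lemma 1 applies, with two consequences.

*Uniqueness.* If $\int|\nu|e^{b|u|}du<\infty$ and $W\nu=0$ outside $[0,1]$, then $\nu=0$. Indeed, (A3) gives this on $(0,\infty)$, and reflection gives it on $(-\infty,0)$.

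*Existence.* On $[0,1]\times[1,\infty)$, the kernel $\pi$ is smooth and all its derivatives are $O(e^{-\gamma z})$. Apply Lemma 1 with $c=\gamma$ to solve $(W\nu_x)'=\partial_z\pi(x,\cdot)$ on $(1,\infty)$. Both $W\nu_x$ and $\pi(x,\cdot)$ vanish at infinity, so they are equal there. Do the same on the left.

We obtain functions $\nu_x$ with $W\nu_x=\pi(x,\cdot)$ outside $[0,1]$. The solution operator is linear and bounded on each $C^N_\gamma$. Hence $\nu_x(u)$ is smooth in $(x,u)$ up to $u=0$ from either side, and is $O(e^{-\gamma|u|})$ uniformly in $x$.

Set

$$a(x,z)=\pi(x,z)-W\nu_x(z),\qquad 0\le z\le1.$$

Splitting the integral defining $W\nu_x$ at $u=0$ shows that $a-\pi$ is smooth. With $\nu_d=\int_0^1d(x)\nu_x\,dx$, we have

$$\int_0^1\pi(x,z)d(x)\,dx=1_{[0,1]}(z)\,Ad(z)+W\nu_d(z).\tag{A4}$$

The left side and the last term are continuous on $\mathbb R$. Therefore

$$Ad(0)=0\quad\text{for every }d\in L^2[0,1].\tag{A5}$$

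By (A2) and (A4), $(d,e)$ is a null pair exactly when $1_{[0,1]}Ad+W(\nu_d+eq)=0$. By uniqueness, this is equivalent to

$$Ad=0\quad\text{and}\quad eq=-\nu_d.$$

If $q$ vanishes on a half-line, so does $\nu_d$, by its construction. Thus $e=-\nu_d/q$ is well defined on $\{q>0\}$, solves the second equation, and satisfies the required moment condition. The pair $(1,-1)$ is null, so $A1=0$. Part (a) now follows from SM 1.1. ∎

### SM 1.4 Proof of Theorem 1(b) and (c)

Call an integral operator on $[0,1]$ *regular* if its kernel is smooth on each of the closed triangles $\{x\le z\}$ and $\{x\ge z\}$. Its transpose is also regular. Differentiating its output gives a smooth multiple of the input plus another regular operator. By induction, it maps $H^j$ boundedly into $H^{j+1}$ for each integer $j\ge0$. In particular, it is compact on $L^2$.

Put

$$J(x)=k(x,0)\{q^{(\alpha-1)}(0+)-q^{(\alpha-1)}(0-)\}.$$

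This function is smooth and nowhere zero. Let $A^\top$ be the transposed integral operator. By C.2.4 and the smoothness of $a-\pi$, the first $\alpha-1$ differentiations produce no diagonal term, and

$$(Ad)^{(\alpha)}=Jd+R_1d,\qquad (A^\top\varphi)^{(\alpha)}=(-1)^\alpha J\varphi+R_2\varphi,\tag{A6}$$

with $R_1$ and $R_2$ regular.

Each right side is an invertible operator plus a compact one. Differentiation of order $\alpha$ is Fredholm from $H^\alpha$ to $L^2$. Hence $A$ and $A^\top$ are Fredholm from $L^2$ to $H^\alpha$. This proves (b).

For (c), restrict $A$ to $L^2_0=\{d:\int d=0\}$. Identification means that this restriction is injective. Since its range is closed, this is equivalent to being bounded below, which is an open condition in operator norm. The construction in SM 1.3, carried out in $C^\alpha_\gamma$, is continuous in $k$ for the stated topology. This proves openness.

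For density, choose $\theta\in(0,\kappa)$ such that $M_U(-\theta+2\pi ij)\ne0$ for every integer $j$. This is possible because $M_U$ has only countably many zeros in $|\operatorname{Re}\zeta|<\gamma$.

Let $k^*(x,u)\propto e^{\theta x}$, so that $X\perp U$. Multiply a null pair by $e^{(-\theta+2\pi ij)Z}$, with $j\ne0$, and take expectations. The term in $e$ vanishes, leaving $\int_0^1d(x)e^{2\pi ijx}dx=0$. So $d$ is constant, and identification holds at $k^*$.

Given any admissible $k$, the densities $k_t=(1-t)k+tk^*$ satisfy C.2.1 and C.2.3 for $0\le t\le1$. Both the invertible operator in (A3) and the kernel $\pi$ are affine in $t$. Thus $A_t:L^2_0\to H^\alpha$ is real analytic in $t$.

With $\dagger$ denoting the Hilbert space adjoint, $A_t^\dagger A_t$ is an analytic family of Fredholm operators of index zero. It is invertible at $t=1$. By the analytic Fredholm theorem, it is invertible at all but finitely many $t\in[0,1]$. Letting $t\downarrow0$ proves density. ∎

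## SM 2 Efficiency

### SM 2.1 Constructing Instruments from the Surrogate

For a function $\chi$ on $\mathbb R$, put $|\chi|_2=\max_{j\le2}\sup|\chi^{(j)}|$.

**Lemma 2.** *Assume C.2.1 through C.2.3. Let $\varphi\in H^1$, $|\chi|_2<\infty$ and $\chi(0)=\int_0^1\varphi(x)k(x,0)dx$. There is a function $g$, equal to $\varphi$ on $(0,1)$ and absolutely continuous on each $(j,j+1)$, such that*

$$E[g(Z)|U=u]=\int_u^{u+1}g(z)k(z-u,u)\,dz=\chi(u)\quad\text{for all }u,\tag{B1}$$

$$\|g\|_b\le C(\|\varphi\|+|\chi|_2),\qquad \|g'\|_b\le C(\|\varphi\|_{H^1}+|\chi|_2).$$

*If $\chi=0$, then $E[d(X)g(Z)]=\int_0^1\varphi\,Ad$ for all $d\in L^2[0,1]$.*

*Proof.* Equation (B1) holds at $u=0$, so it suffices to solve its derivative. For $z=u+1>1$, that equation is

$$g(z)=\beta_0(z)g(z-1)+\int_0^1\beta(y,z)g(z-y)\,dy+\frac{\chi'(z-1)}{k(1,z-1)},$$

where

$$\beta_0(z)=\frac{k(0,z-1)}{k(1,z-1)},\qquad \beta(y,z)=\frac{(\partial_xk-\partial_uk)(1-y,z-1)}{k(1,z-1)}.$$

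Together with $g=\varphi$ on $(0,1)$, this is an equation for $(\mathrm{Id}-B_-)g$. Lemma 1 with $c=b$, and reflection, give the solution and the first bound.

The integral term is locally absolutely continuous, and its derivative has weighted norm at most $C\|g\|_b$. By induction over unit intervals, $g$ is piecewise $H^1$, and

$$g'(z)=\beta_0(z)g'(z-1)+v(z)\quad(z>1),\qquad \|v\|_b\le C(\|g\|_b+|\chi|_2).$$

This recursion determines $g'$ from $\varphi'$. Lemma 1 with $\beta=0$ gives the second bound.

For the last claim, integrate (A4) against $g$. Fubini's theorem gives $\int g\,W\nu_d=\int\chi\nu_d=0$. ∎

The next lemma chooses the initial segment $\varphi$. The range of $A^\top$ is subject to endpoint constraints, and these must be met without losing a power of $K$.

**Lemma 3.** *Under the conditions of Theorem 2, the following holds for all large $K$. If $\int d=0$, $\|d\|=1$ and $\|d\|_{H^1}\le K$, there is $\varphi\in H^1$ with*

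$$\int\varphi(x)k(x,0)\,dx=0,\qquad \int\varphi\,Ad\ge\tfrac12,\qquad \|\varphi\|+K^{-1}\|\varphi\|_{H^1}\le CK^\alpha.$$

*Proof. Step 1: the constraints.* Let $\Phi=\{\varphi\in L^2:\int\varphi\,k(\cdot,0)=0\}$. By (A6), $A^\top\Phi$ is closed and has finite codimension in $H^\alpha$. Let $\Lambda$ be its annihilator. Every $\ell\in\Lambda$ can be written as

$$\ell(\psi)=\int_0^1v\psi^{(\alpha)}+\sum_{j<\alpha}c_j\psi^{(j)}(0),\qquad v\in L^2.$$

The functional $\varphi\mapsto\ell(A^\top\varphi)$ is a multiple of $\int\varphi\,k(\cdot,0)$. For $j<\alpha$, $(A^\top\varphi)^{(j)}(0)$ is the integral of $\varphi$ against a smooth function. So (A6) shows that $(-1)^\alpha Jv+R_2^\top v$ is smooth. Since $R_2^\top$ gains one derivative, iteration shows that $v$ is smooth.

Integration by parts now gives

$$\ell(\psi)=\int_0^1\ell^\circ\psi+p_\ell^\top\mathbf j(\psi).$$

Here $\ell^\circ\in L^2$, $p_\ell\in\mathbb R^{2\alpha}$, and $\mathbf j(\psi)$ lists the derivatives of $\psi$ of orders $0,\dots,\alpha-1$ at both endpoints.

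If $p_\ell=0$, then $A\ell^\circ$ is a multiple of $k(\cdot,0)$. By (A5) the multiple is zero, so $\ell^\circ$ is constant. Therefore $\Lambda$ has a basis consisting of $\psi\mapsto\int\psi$ and functionals $\ell_1,\dots,\ell_N$ whose vectors $p_{\ell_i}$ are linearly independent.

*Step 2: smoothing $d$.* Fix $\eta_0\in C_c^\infty(0,1)$ with integral one. We have

$$\sup d^2\le\|d\|^2+2\|d\|\|d'\|\le3K.$$

Put $\delta=\varepsilon/K$. Set $d$ to zero outside $[2\delta,1-2\delta]$, and convolve it with a standard mollifier supported in $[-\delta,\delta]$. Then subtract a multiple of $\eta_0$ to make the integral zero.

The total $L^2$ change is at most $C(\delta\|d'\|+\delta^{1/2}\sup|d|)\le C\varepsilon^{1/2}$. For a small fixed $\varepsilon$, we obtain $\psi_1\in C_c^\infty(0,1)$ with

$$\int\psi_1=0,\qquad \|\psi_1-d\|\le\tfrac14,\qquad \|\psi_1\|_{H^j}\le C_jK^j.$$

Since $\mathbf j(\psi_1)=0$, each $\ell_i(\psi_1)$ is bounded uniformly in $K$ and $d$.

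*Step 3: correcting the endpoints.* Choose fixed polynomials $P_i$ with $p_{\ell_l}^\top\mathbf j(P_i)=1_{\{l=i\}}$. Multiply each by a smooth cutoff of scale $1/K$ that equals one near the endpoints and vanishes at distance $1/K$ from them. Subtract a multiple of $\eta_0$ to make the integral zero. The resulting functions $\eta_i$ satisfy

$$\|\eta_i\|\le CK^{-1/2},\qquad \|\eta_i\|_{H^j}\le C_jK^j,\qquad \ell_l(\eta_i)=1_{\{l=i\}}+O(K^{-1/2}).$$

For large $K$, there are therefore bounded coefficients $t_i$ such that $\psi=\psi_1-\sum t_i\eta_i$ is annihilated by $\Lambda$. Moreover, $\|\psi-d\|\le1/2$ and $\|\psi\|_{H^j}\le C_jK^j$.

By the open mapping theorem, $\psi=A^\top\varphi$ for some $\varphi\in\Phi$ with $\|\varphi\|\le CK^\alpha$. Solving (A6) for $J\varphi$ gives

$$\|\varphi\|_{H^1}\le C(\|\psi\|_{H^{\alpha+1}}+\|\varphi\|)\le CK^{\alpha+1}.$$

Finally, $\int\varphi\,Ad=\int\psi d\ge1/2$. ∎

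### SM 2.2 Proof of Theorem 2(a) and (c)

*Sampling error.* On each unit interval, $\sup g^2\le\int g^2+2(\int g^2\int g'^2)^{1/2}$. Hence $g(z)^2\le CKe^{2b|z|}$ for $g\in\mathcal G_K$.

Thus evaluation at $z$ has squared norm at most $CKe^{2b|z|}$ in the dual Hilbert space. For either empirical average $P_n$ and any real variable $T$ observed in that sample,

$$E\sup_{g\in\mathcal G_K}|(P_n-E)[Tg(Z)]|^2\le\frac{CK}{n}E[T^2e^{2b|Z|}].\tag{B2}$$

This applies to $T=Y$, because $2b<\gamma$ and $E[Y^2|X,Z]\le C(1+U^2)$. For $(m,h)\in\Theta$, write

$$m(X)=m(0)+\int_0^1m'(t)1_{\{t<X\}}dt,$$

$$h(U)=h(0)+\int h'(t)\big(1_{\{0<t<U\}}-1_{\{U<t<0\}}\big)dt.$$

Apply (B2) to the indicators. Use Cauchy–Schwarz in the first integral and Minkowski's inequality in the second, noting that

$$\int\{E[e^{2b|U|}1_{\{|U|>|t|\}}]\}^{1/2}dt<\infty.$$

Let $Q_0$ be the population version of (2), and put $\Delta=\sup_\Theta|Q-Q_0|$. We obtain

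$$E\Delta^2\le CK/n.\tag{B3}$$

Since $Q_0$ vanishes at the truth, $Q_0(\hat m,\hat h)\le2\Delta$. Put $d=\hat m-m-c$ and $e=\hat h-h+c$, with $c$ chosen so that $\int d=0$. Taking expectations over a new observation,

$$|E[\{d(X)+e(U)\}g(Z)]|\le2\Delta\,(\|g\|_b+K^{-1}\|g'\|_b).\tag{B4}$$

*Error in $m$.* Sobolev interpolation and $\|d\|_{H^s}\le C$ give $\|d\|_{H^1}\le C\|d\|^{1-1/s}$. So if $\|d\|_{H^1}>K\|d\|$, then $\|d\|\le CK^{-s}$.

Otherwise, if $d\ne0$, apply Lemma 3 to $d/\|d\|$, and extend $\varphi$ by Lemma 2 with $\chi=0$. The term in $e$ vanishes from (B4), leaving $\|d\|/2\le CK^\alpha\Delta$. In every case,

$$\|d\|\le C(K^{-s}+K^\alpha\Delta).$$

By (B3), $E\|d\|^2\le C(K^{-2s}+K^{2\alpha+1}/n)\le Cn^{-r}$.

*Error in $\mu$.* For each $x$, apply Lemma 2 with $\chi=k(x,\cdot)$ and $\varphi$ equal to the constant $k(x,0)$. The resulting $g_x$ satisfies $\|g_x\|_b+\|g_x'\|_b\le C$. Since $f_Z(z)\le Ce^{-\gamma|z|}$, also $Eg_x(Z)^2\le C$. Furthermore,

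$$E[e(U)g_x(Z)]=E[e(U)k(x,U)]=f(x)E[e(U)|X=x].$$

As $f$ is bounded below, (B4) gives $\sup_x|E[e(U)|X=x]|\le C(\Delta+\|d\|)$. Hence $\hat m(x)+E[\hat h(U)|X=x]$ estimates $\mu$ at the required rate.

It remains to bound the error of the final regression. Condition on $\hat h$. The regression function is $E[\hat h(U)k(x,U)]/f(x)$. It and its derivatives are bounded uniformly over $\Theta$, as is the conditional variance of $\hat h(U)$.

We use Theorem 11.3 of Györfi et al. [19]. Consider least squares over a linear space of dimension $D$, truncated at a level $B$ that bounds the regression function, with conditional variance at most $\sigma^2$. Its $L^2(P_X)$ risk is at most $C\max(\sigma^2,B^2)D(1+\log n)/n$ plus eight times the squared approximation error. Here this is

$$O\{K(\log n)^3/n+K^{-2s}\}=O(n^{-r}).$$

This proves (a).

For (c), $d$ lies in a fixed finite-dimensional space. Thus $\|d\|_{H^1}\le K_1\|d\|$ for a fixed large $K_1$. Lemma 3 at $K_1$, Lemma 2 and (B4) with $K=1$ give $\|d\|\le C\Delta$. Now use (B3). ∎

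### SM 2.3 Proof of Theorem 2(b)

Fix a nonzero $\Psi\in C_c^\infty(0,1)$. For signs $\epsilon_j$, put

$$m_\epsilon(x)=\delta\sum_j\epsilon_j\Psi^{(\alpha)}(Nx-j),\qquad \delta=c_0N^{-s}.$$

The sum is over the cells $[j/N,(j+1)/N]$ contained in $[1/4,3/4]$. For small $c_0$, we have $\|m_\epsilon\|_{H^s}\le L$ and $|m_\epsilon|\le1/2$. Let $Y\in\{-1,1\}$ have conditional mean $m_\epsilon(X)$ given $(X,Z)$. These laws belong to $\mathcal P_0$, and they share the same validation law.

Changing one sign changes $m_\epsilon$ by $D^{(\alpha)}$, where $D=\pm2\delta N^{-\alpha}\Psi(N\cdot-j)$. Integration by parts gives

$$\Big|\int D^{(\alpha)}(x)\pi(x,z)dx\Big|^2\le CD(z)^2+C\|D\|^2\sum_{l\le\alpha}\int_{1/4}^{3/4}q^{(l)}(z-x)^2dx.$$

For $x\in[1/4,3/4]$, C.2.1 gives $f_Z(z)\ge cP\{|U-(z-x)|\le1/4\}$. In particular, $f_Z$ is bounded below on the support of $D$.

Divide the last display by $f_Z$ and integrate, using C.2.5. The Kullback–Leibler divergence between neighboring laws of one main study observation is then at most

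$$C\|D\|^2\le C\delta^2N^{-2\alpha-1}.$$

Take $N=\lceil n_{MS}^{1/(2s+2\alpha+1)}\rceil$. The divergence for the full data is at most $Cc_0^2$. Assouad's lemma [20] bounds the risk below by a constant times the number of cells times the squared norm of one bump. This is of order $N\cdot\delta^2/N\asymp n_{MS}^{-r}$. ∎

## SM 3 Independent Errors

### SM 3.1 Proof of Theorem 3

We use Krein's theorem [21, Chapter 6]. Suppose that a nonzero entire function $S$ is a ratio of bounded analytic functions in each of the half-planes $\operatorname{Re}\zeta>0$ and $\operatorname{Re}\zeta<0$. Then $S$ has exponential type, and its type equals

$$\max_\pm\ \limsup_{t\to\infty}t^{-1}\log|S(\pm t)|.$$

We also use the classical fact that an entire function of exponential type zero that is bounded on a line is constant.

*Part (a).* Let $(d,e)$ be a null pair. Put $F(\zeta)=E[d(X)e^{\zeta X}]$ and $G(\zeta)=E[e(U)e^{\zeta U}]$. Independence gives

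$$FM_U+M_XG=0\qquad\text{for }\operatorname{Re}\zeta\in I.\tag{C1}$$

Near each zero of $M_X$, the ratio $S=F/M_X$ equals $-G/M_U$, which is analytic because that zero is visible. So $S$ is entire.

The functions $F$ and $M_X$ are bounded on the left half-plane. The functions $e^{-\zeta}F$ and $e^{-\zeta}M_X$ are bounded on the right half-plane. For real $t$, $|S(t)|\le\sup|d|$.

The two facts above show that $S$ is a constant $c$. By uniqueness of Fourier transforms, $d(X)=c$ almost surely. Then (C1) gives $e(U)=-c$ almost surely.

*Part (b).* Let $\zeta$ be a zero that is not visible, and put $t=\operatorname{Re}\zeta$. After reflection if necessary, either (i) $t\in I$ and $M_U(\zeta)=0$, or (ii) $t\ge\sup I$. Define

$$v_X(x)=\int_{-\infty}^xe^{-\zeta(x-y)}f(y)\,dy,\qquad v_U(u)=\int_{-\infty}^ue^{-\zeta(u-y)}q(y)\,dy.$$

Because $M_X(\zeta)=0$, the function $v_X$ is bounded and supported in $[0,1]$. Also $v_X'+\zeta v_X=f$ and $v_U'+\zeta v_U=q$. It follows that

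$$v_X*q=f*v_U.\tag{C2}$$

We claim that $|v_U(u)|\le C(1+|u|)q(u)$. Fix $u_*$ with $q(u_*)>0$. For $y\ge0$, log-concavity gives

$$q(u-y)q(u_*)\le q(u)q(u_*-y)\quad\text{if }u\le u_*,$$

$$q(u+y)q(u_*)\le q(u)q(u_*+y)\quad\text{if }u\ge u_*.$$

The first inequality yields $|v_U|\le Cq$ on $u\le u_*$ in both cases.

In case (i), $v_U(u)=-\int_0^\infty e^{\zeta y}q(u+y)dy$. The second inequality then yields $|v_U|\le Cq$ on $u\ge u_*$.

In case (ii), $e^{tu}q(u)$ is nondecreasing. Otherwise log-concavity would force it to decay exponentially, which would put $t$ in $I$. Splitting the integral at $u_*$ gives $|v_U(u)|\le(C+u-u_*)q(u)$ for $u\ge u_*$. This proves the claim.

Set $d=v_X/f$ and $e=-v_U/q$. Then $d$ is bounded and $e$ has at most linear growth. By (C2), they form a complex null pair.

If $d$ were a constant $c$, transforming $v_X'+\zeta v_X=f$ would give $c(\zeta-w)M_X(w)=M_X(w)$ for all $w$, which is impossible. So the real or imaginary part is a null pair with nonconstant $d$. Apply SM 1.1. ∎

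In the example of section 4.2, this construction gives $d(x)=(1-e^{-2\pi ijx})/(2\pi ij)$.

### SM 3.2 Proof of the Corollary

For normal errors, $I=\mathbb R$ and $M_U$ has no zeros, so Theorem 3(a) applies.

For Laplace and gamma errors, choose $\kappa>0$ with $\sup|f'/f|\le\kappa<\lambda/4$. Conditions C.2.1 through C.2.5 hold for every $\gamma\in(4\kappa,\lambda)$. We have

$$\zeta M_X(\zeta)=f(1)e^\zeta-f(0)-\int_0^1f'(x)e^{\zeta x}dx.$$

By (A1), the first term exceeds the sum of the other two in modulus when $\operatorname{Re}\zeta>2\kappa$. With reflection, all zeros satisfy $|\operatorname{Re}\zeta|\le2\kappa<\lambda$. Since $M_U$ has no zeros, they are all visible.

If $Ad=0$, then $d$ is bounded by (A6). The offsetting function satisfies $eq=O(e^{-\gamma|u|})$ for every such $\gamma$, so it belongs to the class in Theorem 3. Hence $d$ is constant. ∎

### SM 3.3 Proof of Theorem 4

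*Upper bound.* Conditions C.2.1 through C.2.3 hold, so Lemma 2, (B3) and (B4) are available with $K=1$. Now center $d$ so that $Ed(X)=0$. Let $N\ge1$. If $\|d\|_{H^1}>N\|d\|$, then $\|d\|\le CN^{-s}$, as before.

Otherwise, let $g_0$ be the extension of $d/\|d\|$ given by Lemma 2 with $\chi=0$. Then $\|g_0\|_b\le C$, $\|g_0'\|_b\le CN$ and $g_0(z)^2\le CNe^{2b|z|}$. Treating $|t|\le1/N$ and $|t|>1/N$ separately gives

$$\|g_0(\cdot-t)-g_0\|\le C(N|t|)^{1/2}e^{b|t|}.$$

Put $\Omega=N/\varepsilon$, and let $\rho$ be the probability density

$$\rho(t)=c_\Omega\Big(\frac{\sin\Omega t}{\Omega t}\Big)^4(q*q)(t),\qquad c_\Omega\asymp\Omega.$$

Then $\|g_0*\rho-g_0\|\le C\varepsilon^{1/2}$.

The fourth power above equals $Ee^{i\xi t}$, where $\xi$ is a sum of four independent uniform variables on $[-\Omega,\Omega]$. For the normal density,

$$\{(qe^{2i\xi\cdot})*q\}(t)=e^{i\xi t-\sigma^2\xi^2}(q*q)(t).$$

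Hence $\rho=\tilde\rho*q$, where $\tilde\rho(t)=c_\Omega q(t)E[e^{\sigma^2\xi^2}\cos(2\xi t)]$. Since $|\xi|\le4\Omega$, the function $g=g_0*\tilde\rho$ satisfies

$$\|g\|_b+\|g'\|_b\le e^{C\Omega^2},\qquad E[g(Z)|U]=0,\qquad E[g(Z)|X]=(g_0*\rho)(X).$$

For a small fixed $\varepsilon$, it follows that $E[d(X)g(Z)]\ge c\|d\|$. By (B4), in every case

$$\|d\|\le C(N^{-s}+e^{CN^2}\Delta).$$

Take $N$ to be a small multiple of $(\log n)^{1/2}$ and use (B3).

*Lower bound.* Let $X$ be uniform, and let $\omega$ be a positive integer multiple of $2\pi$. Put $\tau=e^{-\sigma^2\omega^2/2}$ and

$$q_1(u)=q(u)(1-\tau e^{-i\omega u}),\qquad v(u)=\int_{-\infty}^ue^{-i\omega(u-y)}q_1(y)\,dy.$$

Since $\int e^{i\omega y}q_1(y)dy=0$, $v(u)$ also equals minus the integral over $(u,\infty)$. Use the first form for $u\le0$ and the second for $u\ge0$.

The normal tail bound gives $|v(u)|\le Cq(u)/(1+|u|)$. Integration by parts bounds the contribution of $q$ by $2q(u)/\omega$, and the remaining contribution is at most $C\tau q(u)$. Thus

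$$(\omega+|u|)\,|v(u)|\le Cq(u).$$

Set $d(x)=1-e^{-i\omega x}$ and $e=-i\omega v/q$. Using $v'=q_1-i\omega v$, we obtain $|e|\le C$ and $|e'|\le C\omega$. The calculation leading to (C2) gives

$$f_ZE[d(X)+e(U)|Z]=(df)*(q-q_1).$$

So this conditional mean has modulus at most $2\tau$.

Compare two models with $Y\in\{-1,1\}$, with conditional means $0$ and $\delta\operatorname{Re}\{d(X)+e(U)\}$, where $\delta=c_0\omega^{-s}$. Both belong to $\mathcal P$ for small $c_0$. Their curves have squared distance $\delta^2/2$ modulo constants. Their observed laws have total Kullback–Leibler divergence at most $4n_{MS}\delta^2\tau^2$.

Choose $\omega=2\pi\lceil(\log n_{MS})^{1/2}/\sigma\rceil$. The divergence tends to zero, and Le Cam's two-point bound [20] gives risk at least $c\delta^2\asymp(\log n_{MS})^{-s}$. ∎

## References

1. Carroll RJ, Ruppert D, Stefanski LA, Crainiceanu CM. *Measurement Error in Nonlinear Models*. 2nd ed. Chapman and Hall/CRC; 2006.
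2. Tang W, Spiegelman D, Wu Y, Wang M. Causal covariate selection for the imputation-based regression calibration method for exposure measurement error bias correction. arXiv:2312.07829.
3. Freedman LS, Midthune D, Carroll RJ, et al. Using regression calibration equations that combine self-reported intake and biomarker measures to obtain unbiased estimates and more powerful tests of dietary associations. *Am J Epidemiol*. 2011;174:1238-1245.
4. Boe L, Shaw PA, Midthune D, et al. Issues in implementing regression calibration analyses. arXiv:2209.12304.
5. Liu J, Ghassami A. Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715.
6. D'Haultfœuille X, Gaillac C, Maurel A. Partially linear models under data combination. arXiv:2204.05175.
7. Reiersøl O. Identifiability of a linear relation between variables which are subject to error. *Econometrica*. 1950;18:375-389.
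8. Ben-Moshe D. Identification of linear regressions with errors in all variables. arXiv:1404.1473.
9. Schennach SM, Hu Y. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J Am Stat Assoc*. 2013;108:177-186.
10. Fan J, Truong YK. Nonparametric regression with errors in variables. *Ann Stat*. 1993;21:1900-1925.
11. Li Z, Spiegelman D, Wang M, Wang Z, Zhou X. Transportability of regression calibration with external validation studies for measurement error correction. arXiv:2601.17961.
12. Bonhomme S. Functional differencing. *Econometrica*. 2012;80:1337-1385.
13. Schwartz L. Théorie générale des fonctions moyenne-périodiques. *Ann Math*. 1947;48:857-929.
14. Hale JK, Verduyn Lunel SM. *Introduction to Functional Differential Equations*. Springer; 1993.
15. Casey SD, Walnut DF. Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms. *SIAM Rev*. 1994;36:537-577.
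16. Evdokimov K, White H. Some extensions of a lemma of Kotlarski. *Econometric Theory*. 2012;28:925-932.
17. Paneah B. Dynamical approach to some problems in integral geometry. *Trans Am Math Soc*. 2004;356:2757-2780.
18. Dikkala N, Lewis G, Mackey L, Syrgkanis V. Minimax estimation of conditional moment models. *Adv Neural Inf Process Syst*. 2020;33.
19. Györfi L, Kohler M, Krzyżak A, Walk H. *A Distribution-Free Theory of Nonparametric Regression*. Springer; 2002.
20. Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer; 2009.
21. Rosenblum M, Rovnyak J. *Topics in Hardy Classes and Univalent Functions*. Birkhäuser; 1994.
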